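# Nearly Optimal Compression of Deep State-Space Models using Error Feedback across Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors in the sequence length, how many states are needed in the worst case to approximate a deep state-space model (Deep SSM) with polynomial-output blocks, residual connections, and layer normalization. Let $\sigma_j$ be the Hankel singular values of all layers taken together, and let $D(\tau)=\sum_j\min(1,\sigma_j/\tau)$. We construct a reduced Deep SSM with $O(D(\tau))$ states in total and root-mean-square output error $\tilde O(\tau)$ for every normalized input. The constants depend on the gain and total strength of the layers, but not otherwise on the depth, width, or original state dimensions. The construction passes the truncation error of each layer to the next one. We also prove matching lower bounds for all continuous recurrent models. In particular, for $\xi$ layers of bounded total strength and a budget of $R\ge\xi$ states, the optimal error is $\tilde\Theta(1/R)$. Layerwise balanced truncation and layerwise $h^2$-optimal reduction can have error $\Omega(\xi/R)$ under every allocation of the states.

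## I. Introduction

Deep SSMs [2], [3] stack linear recurrences and static nonlinearities. The total state dimension determines the memory they carry during inference, and model order reduction (MOR) is a natural way to decrease it.

Existing methods apply balanced truncation (BT) [4], [5], $\mathcal H^2$-based MOR [6], or modal pruning [7], [8] to each layer. In [9], the surviving states are reweighted within their layer, and the allocation among layers is chosen from measured output distortion. In [5], [10], the sum of the Hankel singular values is penalized during training.

Sakamoto and Sato [1] asked how to reduce the output error of the whole model by taking interactions between layers into account. For linear quadratic-output (LQO) blocks, they bounded this error by a weighted sum of layerwise $h^2$ errors. For a given allocation, however, their objective separates into one problem per layer. This leaves open whether interactions between layers can be exploited, and how small the error can be for a given total number of states.

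We answer both questions in the worst case. Our starting point is that the LQO blocks of [1] form a vector space. The part discarded from one layer is therefore another block, which a later layer can implement.

This paper makes three contributions.

- We bound the output error through the *partial sums* of the layerwise errors, so that cancellation between layers is retained (Theorem 1).
- We give an algorithm that keeps all these partial sums small. It yields an a priori bound for the whole nonlinear model in terms of the pooled Hankel singular values (Theorem 2). It applies to polynomial outputs of any degree, a case left to future work in [1].
- We show that no continuous recurrent model does better by more than logarithmic factors (Theorems 3 and 5). In contrast, the global solution of the MOR problem in [1] can lose a factor proportional to the depth (Theorem 4).

Error feedback comes from sigma-delta quantization [11]. The closest earlier use is by Soltanalian [12], who carries rounding errors across residual steps and makes them telescope; see also [13]. The proof of Theorem 1 follows this principle. Here the restricted quantity is state dimension, and the main task is to keep the carried system small with few states. Our counting argument is related to matrix sketching [14] and greedy approximation [15]. Dyadic decompositions such as that in Lemma 2 are standard in rational approximation [16], and the antipodal argument in Section VI goes back to [17].

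Section II introduces the systems, and Section III states the problem. Section IV analyzes the output error, Section V presents the algorithm, and Section VI proves the lower bounds. Section VII summarizes the results and their limits.

*Notation.* We write $\|\cdot\|$ for Euclidean and Hilbert-space norms, $\|\cdot\|_2$ for the operator norm, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The horizon is $L\ge2$, and $\Lambda=1+\log L$. For a sequence $(u_k)_{k=0}^{L-1}$, extended by zero,
$$|u|_2=\Big(\frac1L\sum_k\|u_k\|^2\Big)^{1/2},\qquad |u|_\infty=\max_k\|u_k\|.$$
Static maps act on sequences at each time. The orthogonal projector onto $\mathbf 1^\perp\subset\mathbb R^m$ is $\Pi$.

## II. Discrete-time polynomial-output systems

Fix a degree $d\ge1$. A *system* $S$ is given by
$$x_k=Ax_{k-1}+Bu_k,\qquad S(u)_k=\sum_{p=1}^d C_p\,x_k^{\otimes p},\qquad x_{-1}=0. \tag{1}$$
The matrices are real, $A$ is Schur stable, and inputs and outputs lie in $\mathbb R^m$. We identify $S$ with its Volterra kernels
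$$h_p[t_1,\dots,t_p]=C_p(A^{t_1}B\otimes\cdots\otimes A^{t_p}B),$$
which need not be symmetric. Thus $S(u)=\sum_p h_p(u,\dots,u)$, where
$$h_p(u^1,\dots,u^p)_k=\sum_t h_p[t]\,(u^1_{k-t_1}\otimes\cdots\otimes u^p_{k-t_p}).$$
Systems form a vector space under parallel connection. The least state dimension of a realization is denoted by $\operatorname{ord}S$, and it is subadditive.

Let $\mathcal D$ be the Hilbert space of $\mathbb R^m$-valued sequences with $\|g\|^2=\sum_{t\ge0}(t+1)\|g[t]\|^2<\infty$. Then $h_p\in\mathbb R^m\otimes\mathcal D^{\otimes p}$. We use the time-weighted $h^2$ norm $\|S\|^2=\sum_p\|h_p\|^2$ and its inner product.

A tuple of kernels has order at most $r$ exactly when $h_p\in\mathbb R^m\otimes\mathcal K^{\otimes p}$ for all $p$, for some backward-shift-invariant subspace $\mathcal K\subset\mathcal D$ of dimension at most $r$. Indeed, the rows of $t\mapsto A^tB$ span such a space. Conversely, a basis of $\mathcal K$, written as the rows of $G[t]$, satisfies $G[t]=A^tG[0]$ for some $A$. This matrix is stable because $G[t]\to0$ and the rows are independent.

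For $1\le a\le p$, regard $h_p$ as a sequence $H[t_a]$ of linear maps from $\mathbb R^m$ to $\mathbb R^m\otimes\mathcal D^{\otimes(p-1)}$. Its Hankel operator in slot $a$ is $\mathsf H_{p,a}=(H[s+t])_{s,t\ge0}$, acting between unweighted $\ell^2$ spaces. Counting antidiagonals gives $\|\mathsf H_{p,a}\|_{\rm HS}=\|h_p\|$.

The *Hankel singular values* $\sigma_1(S)\ge\sigma_2(S)\ge\cdots$ are the singular values of the operator obtained by stacking all $\mathsf H_{p,a}$ in a column. Its row space is the smallest admissible $\mathcal K$, so its rank is $\operatorname{ord}S$. Hence the norm $\|S\|_*=\sum_j\sigma_j(S)$ satisfies
$$\|S\|\le\|S\|_*\le\sqrt{d\operatorname{ord}S}\;\|S\|. \tag{2}$$
We also put
$$D_S(t)=\sum_j\min\Big(1,\frac{\sigma_j(S)}t\Big),\qquad N_S(t)=\sum_j\min\Big(1,\frac{\sigma_j(S)}t\Big)^2\le D_S(t),$$
and $\|S\|_1=\sum_p\sum_{t_1,\dots,t_p<L}\|h_p[t]\|_2$.

**Remark 1.** For $d=1$ these are the usual Hankel singular values. For an LQO system with quadratic outputs $x^\top M_jx$ and symmetric $M_j$, their squares are the eigenvalues of $PQ$, where
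$$P=APA^\top+BB^\top,\qquad W=AWA^\top+P,$$
$$Q=A^\top QA+C_1^\top C_1+2\sum_jM_jWM_j.$$
These are time-weighted versions of the Gramians in [18].

## III. Problem setting

### A. Deep SSMs with Polynomial-Output Systems

For $0<\varepsilon\le1$, let
$$\varsigma(z)=(\|\Pi z\|^2+\varepsilon)^{1/2},\qquad \mathrm{LN}(z)=\Pi z/\varsigma(z).$$
A Deep SSM with systems $S_1,\dots,S_\xi$ is defined by
$$u^{(i)}=\Phi_{i-1}(v^{(i)}),\qquad z^{(i)}=u^{(i)}+S_i(u^{(i)}),\qquad v^{(i+1)}=\mathrm{LN}(z^{(i)}), \tag{3}$$
with $v^{(1)}=s_{\rm in}$ and $s_{\rm out}=u^{(\xi+1)}$. Each $\Phi_i$ is a static Lipschitz map from the unit ball of $\mathbf 1^\perp$ to $\mathbb R^m$.

Taking $d=2$, $\Phi_0=\mathrm{id}$, and $\Phi_i(v)=\gamma_1^{(i)}\odot v+\gamma_2^{(i)}/\sqrt m$ gives the model of [1], with all signals divided by $\sqrt m$. General $\Phi_i$ also allow embeddings and feedforward sublayers.

Let $\delta_i$ be the larger of the supremum norm and the Lipschitz constant of $\Phi_i-\mathrm{id}$. Define
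$$\kappa_i=\|S_i\|_1+\delta_{i-1}+\delta_i+\varepsilon,\qquad K=\sum_{i=1}^\xi\kappa_i,\qquad b=1+\max_i\delta_i.$$
We call $K$ the *total strength*. It measures how far the layers are from the identity in total.

For $\mu\in(0,1]$, put
$$\mathbb U=\{v\in\mathbf 1^\perp:\ 1-4\varepsilon/\mu^2\le\|v\|^2\le1\}.$$
This set contains every centered unit vector, and it contains $\mathrm{LN}(z)$ whenever $\varsigma(z)\ge\mu/2$. We fix $\mu$ such that $\varsigma(z^{(i)}_k)\ge\mu$ for all $i,k$ whenever $v^{(i)}\in\mathbb U^L$. The choice $\mu=\sqrt\varepsilon$ is always valid. The choice $\mu=1/2$ is valid if every $\kappa_i\le1/(32d)$.

Throughout, $C$ denotes positive constants depending only on $d$, $\mu$, and $b$.

The layer map $F_i:v^{(i)}\mapsto v^{(i+1)}$ preserves $\mathbb U^L$. For $q\in\{2,\infty\}$, let $\Gamma_q\ge1$ bound the Lipschitz constants, in $|\cdot|_q$ on $\mathbb U^L$, of the maps
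$$T_i=F_\xi\circ\cdots\circ F_{i+1},\qquad 1\le i\le\xi.$$
All these quantities refer to the pretrained model.

### B. Compression with a Total State Budget

A reduced Deep SSM replaces each $S_i$ by a system $\hat S_i$ of order $r_i\ge0$ and keeps everything else. Its signals carry hats. We seek to make
$$e_q=\sup_{s_{\rm in}\in\mathbb U^L}|s_{\rm out}-\hat s_{\rm out}|_q$$
small subject to $\sum_ir_i\le R$. The results are expressed through
$$D(\tau)=\sum_iD_{S_i}(\tau),\qquad V=\sum_i\|S_i\|_*,$$
which satisfy $\tau D(\tau)\le V$.

**Remark 2.** For $d=2$, the reduced model can be written in the complex diagonal form of [1]. An arbitrarily small perturbation makes each $\hat A$ diagonalizable and changes $e_q$ arbitrarily little. In its eigenbasis, the quadratic outputs are Hermitian forms. Adding the same multiple of $\|\hat x\|^2$ to every output makes these forms positive semidefinite, and $\Pi$ removes the added term. Thus $\hat M_j=\hat U_j^*\hat U_j$, although $\hat U_j$ may need $r_i$ rows.

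## IV. Output Error Analysis for Deep SSMs

Write $F_i(v)=\mathrm{LN}(v+f_i(v))$, where
$$f_i(v)=\Pi\big(\Phi_{i-1}(v)+S_i(\Phi_{i-1}(v))\big)-v.$$
Summing over lags shows that $|f_i(v)|_\infty\le C\kappa_i$, and that $f_i$ is $C\kappa_i$-Lipschitz in both norms.

The elementary estimates for $x\mapsto x/\|x\|$, applied to $(\Pi z,\sqrt\varepsilon)$, give
$$\|\mathrm{LN}(z)-\mathrm{LN}(z')\|\le\min\Big\{\frac2{\varsigma(z)},\frac1{\sqrt{\varsigma(z)\varsigma(z')}}\Big\}\|z-z'\|. \tag{4}$$
Since $\varsigma$ is 1-Lipschitz, for $v\in\mathbb U$ and $f\in\mathbf 1^\perp$ we also have
$$\|\mathrm{LN}(v+f)-(v+f)\|\le|1-\varsigma(v+f)|\le\|f\|+4\varepsilon/\mu^2. \tag{5}$$
Thus $1/\varsigma\le1+C\kappa_i$ in layer $i$, and (4) shows that one can always take $\Gamma_q\le e^{CK}$.

To add a correction $g\in\mathbf 1^\perp$ to a normalized signal, we use the rotation
$$\mathcal R(v,g)=\exp(gv^\top-vg^\top)\,v.$$
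It preserves $\mathbb U$, satisfies $\mathcal R(v,0)=v$, and is 2-Lipschitz in $g$ for $\|v\|\le1$.

**Lemma 1.** *Let $v\in\mathbb U$ and $f,\hat f,g,g'\in\mathbf 1^\perp$. Suppose that $f+g=\hat f+g'$, $\|g\|\le1$, and $\varsigma(v+f)\ge\mu$. Then*
$$\big\|\mathrm{LN}(\mathcal R(v,g)+f)-\mathcal R(\mathrm{LN}(v+\hat f),g')\big\|\le C(\|f\|+\|\hat f\|+\varepsilon)(\|g\|+\|g'\|).$$

*Proof.* The proof is in Appendix A. ∎

Define
$$E_i=\sum_{j\le i}(S_j-\hat S_j),\qquad E_0=0,\qquad \beta_i=\sup_{|u|_\infty\le b}|(S_i-\hat S_i)(u)|_\infty.$$

**Theorem 1.** *Let $q\in\{2,\infty\}$. Suppose that, for all $i$ and all $|u|_\infty,|u'|_\infty\le b$,*
$$|E_i(u)|_q\le\eta,\qquad |E_i(u)-E_i(u')|_q\le\eta\,|u-u'|_\infty, \tag{6}$$
*and $|E_i(u)|_\infty\le\mu/4$. Then*
$$e_q\le C\,\Gamma_q\Big(1+K+\sum_i\beta_i\Big)\eta.$$

*Proof.* Since $S_i-\hat S_i=E_i-E_{i-1}$, we have $\beta_i\le\mu/2$. By induction, $\varsigma(\hat z^{(i)}_k)\ge\mu/2$ and $\hat v^{(i)}\in\mathbb U^L$. Introduce the corrected signals
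$$w^{(i)}=\mathcal R(\hat v^{(i)},g^{(i)})\in\mathbb U^L,\qquad g^{(i)}=\Pi E_{i-1}(\hat u^{(i)}).$$
Then $w^{(1)}=s_{\rm in}$ and $|w^{(i)}-\hat v^{(i)}|_q\le2\eta$.

Fix $i$, and put
$$f=f_i(\hat v^{(i)}),\qquad \hat f=\Pi\hat z^{(i)}-\hat v^{(i)},\qquad g'=\Pi E_i(\hat u^{(i)}),\qquad \theta_i=\kappa_i+\beta_i.$$
Then $f+g^{(i)}=\hat f+g'$ and $|f|_\infty+|\hat f|_\infty+\varepsilon\le C\theta_i$. We compare $F_i(w^{(i)})$ with $w^{(i+1)}$ in three steps.

First, (4) and the Lipschitz bound for $f_i$ give
$$|F_i(w^{(i)})-\mathrm{LN}(w^{(i)}+f)|_q\le\tfrac2\mu|f_i(w^{(i)})-f|_q\le C\kappa_i\eta.$$
Second, Lemma 1, applied at each time, gives
$$|\mathrm{LN}(w^{(i)}+f)-\mathcal R(\hat v^{(i+1)},g')|_q\le C\theta_i\eta.$$
Third, (5) gives
$$|\hat u^{(i+1)}-\hat u^{(i)}|_\infty\le\delta_i+\delta_{i-1}+|\hat v^{(i+1)}-\hat v^{(i)}|_\infty\le C\theta_i.$$
By (6), it follows that
$$|\mathcal R(\hat v^{(i+1)},g')-w^{(i+1)}|_q\le2|g'-g^{(i+1)}|_q\le C\theta_i\eta.$$

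Hence $|F_i(w^{(i)})-w^{(i+1)}|_q\le C\theta_i\eta$. The identity
$$v^{(\xi+1)}-w^{(\xi+1)}=\sum_i\big[T_i(F_i(w^{(i)}))-T_i(w^{(i+1)})\big]$$
now yields $|v^{(\xi+1)}-\hat v^{(\xi+1)}|_q\le2\eta+C\Gamma_q\eta\sum_i\theta_i$. Finally, $\Phi_\xi$ is $b$-Lipschitz. ∎

## V. Model reduction for Deep SSMs

### A. Reduction of a Single System

We use the multivariable Adamyan–Arov–Krein (AAK) theorem [19], [20]. If $\mathsf H$ is the Hankel operator of a stable finite-dimensional real linear system, then for every $r\ge0$ there is a stable real system of order at most $r$ whose Hankel operator $\mathsf H'$ satisfies $\|\mathsf H-\mathsf H'\|_2=\sigma_{r+1}(\mathsf H)$.

**Lemma 2.** *For every system $S$ and $t>0$, there is a system $S^{[t]}$, equal to zero if $t\ge\sigma_1(S)$, such that*
$$\operatorname{ord}S^{[t]}\le CN_S(t),\qquad\|S-S^{[t]}\|^2\le Ct^2N_S(t). \tag{7}$$
*Moreover, $S-S^{[t]}$ is a finite sum of systems $Y_k$ with*
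$$\sum_k\sqrt{\operatorname{ord}Y_k}\,\|Y_k\|\le C_0\,tD_S(t). \tag{8}$$
*The constants depend only on $d$.*

*Proof.* If $t\ge\sigma_1(S)$, take $S^{[t]}=0$. If $t$ is below the least nonzero singular value, take $S^{[t]}=S$. Both choices satisfy (7).

Otherwise, put $N=N_S(t)$ and reduce each $h_p$ one slot at a time. Let $\mathcal K$ be the shift-invariant space of $S$, and start from $g_0=h_p$. Suppose that
$$g_{a-1}\in\mathbb R^m\otimes\mathcal K_1\otimes\cdots\otimes\mathcal K_{a-1}\otimes\mathcal K^{\otimes(p-a+1)},\qquad\|h_p-g_{a-1}\|^2\le Ct^2N.$$
In slot $a$, the kernel $g_{a-1}$ is the impulse response of a stable linear system. Its output space is the tensor product of the other factors, which is finite-dimensional. Let $\mathsf H$ be its Hankel operator, and put $N'=\sum_j\min(1,\sigma_j(\mathsf H)/t)^2$.

We have $\sigma_j(\mathsf H_{p,a})\le\sigma_j(S)$. Mirsky's inequality, which bounds the $\ell^2$ distance between singular value sequences by the Hilbert–Schmidt distance, gives
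$$\sqrt{N'}\le\sqrt N+\|h_p-g_{a-1}\|/t\le C\sqrt N.$$

Apply the AAK theorem with $r=\#\{j:\sigma_j(\mathsf H)>t\}\le N'$. Every singular value of $\mathsf H-\mathsf H'$ is at most $t$, and $\sigma_{j+r}(\mathsf H-\mathsf H')\le\sigma_j(\mathsf H)$. The kernel $g_a$ of $\mathsf H'$ therefore satisfies
$$\|g_{a-1}-g_a\|^2=\|\mathsf H-\mathsf H'\|_{\rm HS}^2\le rt^2+t^2N'\le Ct^2N.$$
Its slot $a$ lies in a shift-invariant space $\mathcal K_a$ of dimension at most $r$, and the other factors are unchanged. This continues the induction. The sum of the spaces $\mathcal K_a$, over all $p$ and $a$, proves (7).

For (8), put $t_k=2^{-k}t$ and $Y_k=S^{[t_{k+1}]}-S^{[t_k]}$ for $k\ge0$. Only finitely many $Y_k$ are nonzero. Since $N_S(t_{k+1})\le4N_S(t_k)$, (7) gives $\sqrt{\operatorname{ord}Y_k}\,\|Y_k\|\le Ct_kN_S(t_k)$. Finally,
$$\sum_kt_kN_S(t_k)=\sum_j\sum_k\min\Big(t_k,\frac{\sigma_j(S)^2}{t_k}\Big)\le\sum_j\min\big(2t,4\sigma_j(S)\big)\le4tD_S(t).\qquad∎$$

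### B. Response to Bounded Inputs

Normalized signals do not decay, so we need estimates for inputs that are merely bounded. Let $\mathcal F$ be the space of systems whose kernels vanish whenever some lag is at least $L$.

**Lemma 3.** *Let $E$ be a system with kernels $h_p$, and let $|u^a|_\infty\le1$ for all $a$. Then*
$$|h_p(u^1,\dots,u^p)|_\infty\le\Lambda^{p/2}\|E\|. \tag{9}$$
*If $\langle E,Y\rangle\le\alpha\|Y\|_*$ for all $Y\in\mathcal F$, then also*
$$|h_p(u^1,\dots,u^p)|_2\le C\Lambda^{(p+1)/2}\alpha. \tag{10}$$

*Proof.* For $0\le k<L$, define $g_k^a\in\mathcal D$ by $g_k^a[t]=u^a_{k-t}/(t+1)$. Then $\|g_k^a\|^2\le\Lambda$. For $\psi_k\in\mathbb R^m$,
$$\langle\psi_k,h_p(u^1,\dots,u^p)_k\rangle=\langle h_p,\psi_k\otimes g_k^1\otimes\cdots\otimes g_k^p\rangle,$$
which proves (9).

Now let $\sum_k\|\psi_k\|^2=1$. Let $Y\in\mathcal F$ have the single nonzero kernel $\sum_k\psi_k\otimes g_k^1\otimes\cdots\otimes g_k^p$. By duality, (10) follows if
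$$\|Y\|_*\le C\sqrt L\,\Lambda^{(p+1)/2}. \tag{11}$$

In slot $a$, the impulse response of $Y$ is
$$H[t]=\frac1{t+1}\sum_kZ_k(u^a_{k-t})^\top,\qquad Z_k=\psi_k\otimes\bigotimes_{a'\ne a}g_k^{a'},$$
where $\sum_k\|Z_k\|^2\le\Lambda^{p-1}$. Put $\rho=e^{-1/L}$ and
$$\tilde Z(\theta)=\sum_k\rho^{-k}Z_ke^{-\mathrm ik\theta},\qquad\tilde u(\theta)=\sum_k\rho^ku^a_ke^{-\mathrm ik\theta}.$$
Then, for every $t\ge0$,
$$H[t]=\int_0^{2\pi}\frac{(\rho e^{\mathrm i\theta})^t}{t+1}\,\tilde Z(\theta)\tilde u(\theta)^*\,\frac{d\theta}{2\pi}.$$

The matrix with entries $\rho^{s+t}/(s+t+1)=\int_0^1(\rho x)^{s+t}dx$ is positive semidefinite. Its nuclear norm is therefore its trace, $\sum_t\rho^{2t}/(2t+1)\le C\Lambda$. Multiplying its entries by $e^{\mathrm i(s+t)\theta}$ preserves this norm.

By the Cauchy–Schwarz inequality and Parseval's identity, the Hankel operator of $H$ has nuclear norm at most
$$C\Lambda\int_0^{2\pi}\|\tilde Z\|\,\|\tilde u\|\,\frac{d\theta}{2\pi}\le C\Lambda\cdot e\,\Lambda^{(p-1)/2}\sqrt L.$$
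Summing over the slots gives (11). ∎

### C. Error-Feedback Algorithm

Fix $\tau>0$, and put
$$\Delta_i=S_i-S_i^{[\tau]},\qquad\mathcal T=\mathcal F+\operatorname{span}\{\Delta_1,\dots,\Delta_\xi\}.$$
Algorithm 1 collects the discarded parts $\Delta_i$ in a carried system $E$. When a component of $E$ becomes large enough to justify its order, that component is installed in the current layer.

> **Algorithm 1: Error feedback across layers**
>
> Set $E\leftarrow0$. For $i=1,\dots,\xi$:
>
> 1. Set $\hat S_i\leftarrow S_i^{[\tau]}$ and $E\leftarrow E+\Delta_i$.
> 2. While some $Y\in\mathcal T$ satisfies $\langle E,Y\rangle>C_0\tau\|Y\|_*$:
>    - Decompose $Y$ by Lemma 2 with $t=\sigma_1(Y)$.
>    - Choose a summand $X$ with $\langle E,X\rangle>\tau\sqrt{\operatorname{ord}X}\,\|X\|$.
>    - Multiply $X$ by a positive scalar so that $\|X\|=\tau\sqrt{\operatorname{ord}X}$.
>    - Set $\hat S_i\leftarrow\hat S_i+X$ and $E\leftarrow E-X$.

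The summand exists by (8), since $tD_Y(t)=\|Y\|_*$ for $t=\sigma_1(Y)$. The space $\mathcal T$ is finite-dimensional, and on it $\|Y\|_*$ is the nuclear norm of a finite matrix depending linearly on $Y$. Each test is therefore a semidefinite program. The algorithm uses no data, and all its reduced systems are stable. The carried system is not part of the compressed model.

**Theorem 2.** *For every Deep SSM (3) and every $\tau>0$, Algorithm 1 terminates after at most $CD(\tau)$ passes through the while loop. With $\bar K=1+K+\Lambda^{d/2}\tau D(\tau)$, its output satisfies*
$$\sum_{i=1}^\xi r_i\le C\,D(\tau), \tag{12}$$
$$e_2\le C\,\Gamma_2\bar K\Lambda^{(d+1)/2}\,\tau,\qquad e_\infty\le C\,\Gamma_\infty\bar K\Lambda^{d/2}\,\tau\sqrt{D(\tau)}. \tag{13}$$

*Proof.* Write $D=D(\tau)$ and $D_i=D_{S_i}(\tau)$. Lemma 2 and (2) give
$$\operatorname{ord}S_i^{[\tau]}\le CD_i,\qquad\|\Delta_i\|^2\le C\tau^2D_i,\qquad\|\Delta_i\|\le\|\Delta_i\|_*\le C\tau D_i.$$
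When layer $i$ begins, the while condition is false. Since $\Delta_i\in\mathcal T$, step 1 increases $\|E\|^2$ by at most
$$2C_0\tau\|\Delta_i\|_*+\|\Delta_i\|^2\le C\tau^2D_i.$$
Each pass through the while loop decreases $\|E\|^2$ by
$$2\langle E,X\rangle-\|X\|^2>\tau^2\operatorname{ord}X.$$
If $R'$ is the sum of the orders of the systems $X$ installed so far, then at every stage
$$\|E\|^2+\tau^2R'\le C\tau^2D. \tag{14}$$
This proves termination and (12). Since $\|X\|\le\tau\operatorname{ord}X$, it also gives
$$\sum_i\|S_i-\hat S_i\|\le\sum_i\|\Delta_i\|+\tau R'\le C\tau D.$$
Hence $\sum_i\beta_i\le C\Lambda^{d/2}\tau D$ by (9).

At the end of layer $i$, we have $E=E_i$ and $\langle E_i,Y\rangle\le C_0\tau\|Y\|_*$ on $\mathcal F$. Lemma 3, (14), and multilinearity give (6) for $q=2$ and $q=\infty$, with
$$\eta_2=C\Lambda^{(d+1)/2}\tau,\qquad\eta_\infty=C\Lambda^{d/2}\tau\sqrt D.$$
If $\eta_\infty\le\mu/4$, Theorem 1 proves (13). Otherwise $\Lambda^d\tau^2D\ge1/C$. For a sufficiently large constant, both bounds in (13) then exceed the trivial bound $2b$. ∎

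**Corollary 1.** *For every $R\ge1$, there is a reduced Deep SSM with at most $R$ states in total such that*
$$e_2\le C\,\Gamma_2K'\Lambda^{(d+1)/2}\,\frac VR,\qquad e_\infty\le C\,\Gamma_\infty K'\Lambda^{d/2}\,\frac V{\sqrt R},$$
*where $K'=1+K+\Lambda^{d/2}V$.*

*Proof.* Take $\tau=CV/R$ and use $\tau D(\tau)\le V$. ∎

Thus, for linear blocks, the Hankel penalty of [5], [10] controls the error of the whole nonlinear model. The compressed model has at most $R$ layers with any dynamics, whatever the original depth.

Faster decay gives a better bound. If $\sigma_1\ge\sigma_2\ge\cdots$ is the pooled sequence, the choice $\tau=k^{-1}\sum_{j>k}\sigma_j$ has $D(\tau)\le2k$ and so uses at most $Ck$ states.

## VI. Lower bounds

A *recurrent model with $R$ states* is any model
$$\zeta_k=G_k(\zeta_{k-1},s_{{\rm in},k})\in\mathbb R^R,\qquad\hat s_{{\rm out},k}=O_k(\zeta_{k-1},s_{{\rm in},k}),$$
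with fixed $\zeta_{-1}$, continuous $G_k$, and arbitrary $O_k$. This includes retrained Deep SSMs of any depth, selective SSMs, and gated recurrent networks.

### A. A Family of Models

Let $\lambda=1/4$ and $m=2J+2$. Choose orthonormal vectors $\mathbf c,\mathbf a_1,\dots,\mathbf a_J,\mathbf a'_1,\dots,\mathbf a'_J$ in $\mathbf 1^\perp$. Take $\Phi_i=\mathrm{id}$, $\varepsilon\le1/(100\xi)$, and linear blocks
$$h_1^{(i)}[t]=(1-\lambda^2)\lambda^t\sum_js_{ij}\,\mathbf a'_j\mathbf a_j^\top,\qquad s_{ij}\ge0,\quad\sum_{i,j}s_{ij}\le\tfrac14. \tag{15}$$
These models belong to the class of [1]. The Hankel singular values of layer $i$ are the $s_{ij}$. Since $\sum_i\|S_i\|_1\le5/16$, we may take $\mu=1/2$, and $b=1$, $K\le1$, $\Gamma_q\le C$.

Consider unit inputs proportional to $\mathbf c+\sum_jx_{kj}\mathbf a_j$, where $x_k\in\mathbb R^J$ and $\|x_k\|\le1$. We claim that
$$v_k^{(i)}=\alpha_k^{(i)}\Big(\mathbf c+\sum_jx_{kj}\mathbf a_j+\sum_jy^{(i)}_{kj}\mathbf a'_j\Big),\qquad\tfrac12\le\alpha_k^{(i)}\le1.$$
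Indeed, $y^{(1)}=0$, and the form is preserved with
$$y^{(i+1)}_{kj}=y^{(i)}_{kj}+(1-\lambda^2)s_{ij}\sum_{t\le k}\lambda^t\frac{\alpha^{(i)}_{k-t}}{\alpha^{(i)}_k}x_{k-t,j}.$$
Inductively, $\sum_j|y^{(i+1)}_{kj}|\le5/8$. The bounds on $\alpha_k^{(i+1)}$ then follow from $0.84\le\|v_k^{(i+1)}\|^2\le1$.

Consequently, with $\bar s_j=\sum_is_{ij}$,
$$\langle\mathbf a'_j,s_{{\rm out},k}\rangle=(1-\lambda^2)\,\bar s_j\sum_{t\le k}\lambda^t\omega_{ktj}\,x_{k-t,j} \tag{16}$$
for input-dependent numbers $\omega_{ktj}\in[1/4,2]$.

### B. Necessary Number of States

**Theorem 3.** *Let $\sigma_1,\dots,\sigma_n>0$ have sum at most $1/4$, and let $\tau>0$. There is a model (15) with exactly these pooled Hankel singular values such that every recurrent model with $R<(D(\tau)-1)/2$ states has $e_2\ge\tau/64$.*

*Proof.* We may assume $D(\tau)>1$. Make each $\sigma_i\ge\tau$ a group. Collect the remaining values into groups with sums in $[\tau,2\tau)$, and add the remainder, whose sum is below $\tau$, to any group. This gives $J\ge(D(\tau)-1)/2>R$ groups.

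Use $n$ layers. Set $s_{ij}=\sigma_i$ if $i$ belongs to group $j$, and $s_{ij}=0$ otherwise. Then every $\bar s_j\ge\tau$.

We construct an input two steps at a time, with $\|x_k\|=1$ for even $k$ and $x_k=0$ for odd $k$. Let $k$ be odd, and suppose the input is fixed before time $k-1$. The state $\zeta_{k-1}\in\mathbb R^R$ is a continuous function of $x_{k-1}$ on the unit sphere of $\mathbb R^J$. By the Borsuk–Ulam theorem, two choices $x_{k-1}=\pm x$ give the same state, and hence the same $\hat s_{{\rm out},k}$.

Put $\phi=\sum_jx_j\mathbf a'_j/\bar s_j$, so that $\|\phi\|\le1/\tau$. By (16), the two true outputs satisfy
$$\pm\langle\phi,s^\pm_{{\rm out},k}\rangle\ge\frac{(1-\lambda^2)\lambda}4-2\lambda^3=\frac7{256}.$$
One sign therefore gives an error of at least $7\tau/256$ at time $k$. Keep that sign and continue. At least $L/3$ times are odd, so $e_2\ge7\tau/(256\sqrt3)\ge\tau/64$. ∎

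Thus the count $D(\tau)$ in Theorem 2 is necessary for every pooled spectrum of sum at most $1/4$. Taking $2R+2$ equal values gives the lower bound $\Omega(V/R)$ with $K\le1$.

### C. Cost of Layerwise Reduction

**Theorem 4.** *For all $\xi,R\ge1$ and $0<V\le1/4$, there is a model (15) of depth $\xi$ and singular value sum $V$ with the following property. Choose any orders with $\sum_ir_i\le R$. Reduce each layer by BT, by time-limited BT, or by globally minimizing its unweighted $h^2$ error on the horizon $L$. Then*
$$e_2\ge\frac V{300}\min\Big(1,\frac\xi R\Big).$$
*On the same model, Algorithm 1 attains $e_2\le C\Lambda^{3/2}V/R$ with at most $R$ states.*

*Proof.* Let $J=\lceil16R/\xi\rceil$ and $s_{ij}=s_j$, where $s_1>\cdots>s_J\ge V/(2\xi J)$ and $\xi\sum_js_j=V$.

Each method keeps exactly the channels $j\le r_i$. For the two forms of BT, this holds because the balanced Gramians are proportional to $\operatorname{diag}(s_j)$. For $h^2$ minimization, the matrix $[h_1[0],\dots,h_1[L-1]]$ has distinct nonzero singular values proportional to $s_j$. A real or complex system of order $r_i$ gives a matrix of rank at most $r_i$, so the Eckart–Young theorem identifies the unique minimizer. A quadratic kernel can only increase the error.

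At most $R/J\le\xi/16$ layers keep channel $J$. Take $x_k$ to be the $J$-th unit vector for all $k$, and apply (16) to both models. At every time, their outputs differ by at least
$$(1-\lambda^2)\Big(\frac{\xi s_J}4-\frac{2\xi s_J}{16}\Big)\ge\frac{15V}{256J}.$$
Now use $J\le17\max(1,R/\xi)$. The last assertion is Corollary 1 with $d=1$. ∎

Theorem 4 covers the global solution of the problem in [1], for any positive layer weights and any allocation, including those favoring shallow layers. With a fixed average number of states per layer, the layerwise error stays bounded away from zero as the depth grows. Algorithm 1 gives $e_2=\tilde O(1/\xi)$ and $e_\infty=\tilde O(1/\sqrt\xi)$.

### D. Dependence on the Total Strength

With general static maps $\Phi_i$, the factor $K$ in Theorem 2 is also necessary.

**Theorem 5.** *There is an absolute constant $C_1\ge1$ with the following property. For all $\xi,R\ge1$ and $0<V\le1/4$, there is a Deep SSM with linear blocks, singular value sum $V$, $\mu=1/2$, $b,\Gamma_2\le C_1$, and $K\le C_1\xi$, for which every recurrent model with $R$ states has*
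$$e_2\ge\frac V{50}\min\Big(1,\frac\xi R\Big).$$

*Proof.* The construction is in Appendix B. ∎

**Corollary 2.** *Let $V\le1/4$ and $C_1\le K_0\le R$. Consider all Deep SSMs with $\mu=1/2$, $b,\Gamma_2\le C_1$, $K\le K_0$, and singular value sum at most $V$. The worst case over this class of the best error $e_2$ attainable with $R$ states lies between*
$$\frac1C\,\frac{K_0V}R\qquad\text{and}\qquad C\Lambda^{d+1/2}\,\frac{K_0V}R.$$
*This holds whether the approximants are reduced Deep SSMs or arbitrary recurrent models.*

*Proof.* Combine Corollary 1 with Theorem 5 for $\xi=\lfloor K_0/C_1\rfloor$. ∎

## VII. Summary

The pooled Hankel singular values determine the worst-case number of states needed to approximate a Deep SSM. Passing truncation errors to later layers attains this number up to logarithmic factors. It replaces the depth factor of layerwise reduction by the total strength $K$, and this remaining factor is necessary.

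The results have the following limits.

- The advantage over layerwise reduction concerns $K\ll\xi$. The gain $\Gamma_q$ can be large, and $K$ includes the term $\xi\varepsilon$.
- The lower bounds concern $e_2$ and use widths that grow with the problem. We do not claim that the bound on $e_\infty$ or the powers of $\log L$ are sharp.
- The budget counts states rather than parameters.
- The semidefinite programs in Algorithm 1 are large for long sequences, and we have not tested the method on trained models.

## Appendix A: Proof of Lemma 1

Put $\theta=\|f\|+\|\hat f\|+\varepsilon$ and $h=g'-g=f-\hat f$.

Suppose first that $\theta>\mu^2/16$. By (4) and the Lipschitz bound for $\mathcal R$, both terms on the left of the claimed inequality are within $C(\|g\|+\|g'\|)$ of $\mathrm{LN}(v+f)$. This suffices.

Otherwise, write $v=(1-\zeta)v_0$, where $\|v_0\|=1$ and $0\le\zeta\le4\varepsilon/\mu^2\le1/4$. With $x=(\zeta,\varepsilon,f)$, the difference to be estimated is
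$$\Psi(x,h,g)=\mathrm{LN}(\mathcal R(v,g)+f)-\mathcal R(\mathrm{LN}(v+f-h),g+h).$$
Consider the compact convex set
$$0\le\zeta\le\tfrac14,\qquad0\le\varepsilon\le\tfrac1{16},\qquad\|f\|,\|h\|\le\tfrac1{16},\qquad\|g\|\le1.$$
On this set, both arguments of $\mathrm{LN}$ have norm at least $5/8$, so $\Psi$ is smooth. All vectors involved lie in a space of dimension at most four. By orthogonal invariance, the second derivatives of $\Psi$ on that space are bounded by an absolute constant.

Directly, $\Psi(x,0,0)=0$ and $\Psi(0,0,g)=0$. Hence
$$\|\Psi(x,0,g)\|\le C\|x\|\,\|g\|.$$
At $\varepsilon=0$, the derivative of $\mathrm{LN}$ at $v_0$ and that of $\mathcal R(v_0,\cdot)$ at $0$ both equal $I-v_0v_0^\top$ on $\mathbf 1^\perp$. Thus $\partial_h\Psi(0,0,0)=0$, and
$$\|\Psi(x,h,g)-\Psi(x,0,g)\|\le C\|h\|(\|x\|+\|h\|+\|g\|).$$
The claim follows from $\|x\|\le C\theta$ and $\|h\|\le\min(\theta,\|g\|+\|g'\|)$. ∎

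## Appendix B: Proof of Theorem 5

Let $J=\lceil2R/\xi\rceil$, $\sigma=V/(\xi J)$, and $\lambda=1/4$. Write $[\,\cdot\,]$ for projection onto a unit ball. All constants in this appendix are absolute.

### A. Encoding of the Input

For $x=(x_1,\dots,x_\xi)$, with each $x_i$ in the unit ball of $\mathbb R^J$, define
$$\bar x_i=\frac{(1,x_i)}{\|(1,x_i)\|},\qquad\iota(x)=\bar x_1\otimes\cdots\otimes\bar x_\xi.$$
Every $\langle\bar x_i,\bar x'_i\rangle$ lies in $[0,1]$, so $\langle\iota(x),\iota(x')\rangle\le\langle\bar x_i,\bar x'_i\rangle$. Therefore
$$\|x_i-x'_i\|\le C\|\bar x_i-\bar x'_i\|\le C\|\iota(x)-\iota(x')\|.$$
By Kirszbraun's extension theorem, followed by projection, there are $C$-Lipschitz maps $\phi_i$ into the unit ball of $\mathbb R^J$ with $\phi_i(\iota(x))=x_i$. Put $\phi_0=\phi_{\xi+1}=0$.

### B. The Model

Identify $\mathbf 1^\perp$ with $\mathbb R\oplus\mathbb R^{(J+1)^\xi}\oplus\mathbb R\oplus\mathbb R^J\oplus\mathbb R^J$, and let $v_0$ denote the first component. Let $\chi(v)$ divide the other four components by $\max(v_0,1/3)$ and project each onto its unit ball. The map $\chi$ is $C$-Lipschitz on the unit ball. If $w,\alpha,x,y$ have norm at most one, then $\varsigma(1,w,\alpha,x,y)<3$, so
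$$\chi\big(\mathrm{LN}(1,w,\alpha,x,y)\big)=(w,\alpha,x,y).$$

Writing $\chi(v)=(w,\alpha,x,y)$, define
$$\Phi_i(v)=\big(1,\ w,\ [\alpha+\langle\phi_i(w),y\rangle],\ \phi_{i+1}(w),\ 0\big).$$
Let $S_i$ map the fourth component to the fifth, with kernel $\sigma(1-\lambda^2)\lambda^tI_J$. The singular value sum is $V$. Also $b\le C$ and $K\le C\xi$, and $\varsigma\ge1$ in every layer.

Each layer leaves $w$ unchanged. Before projection, it adds
$$\sigma(1-\lambda^2)\sum_{t\le k}\lambda^t\langle\phi_i(w_k),\phi_i(w_{k-t})\rangle \tag{17}$$
to $\alpha_k$. This increment is $C\sigma$-Lipschitz in $w$ for $|\cdot|_2$. Since $\xi\sigma\le1/4$ and projection is 1-Lipschitz, we obtain $\Gamma_2\le C$.

For inputs $(1,\iota(x),0,0,0)/\sqrt2$, we have $|\alpha_k|\le5/16$ throughout. The third output component is then the sum of (17) over $i$.

### C. Choice of the Input

Choose a $\xi J\times(R+1)$ Vandermonde matrix $T$ with distinct nodes. For a unit vector $\theta\in\mathbb R^{R+1}$, the vector $T\theta$ has at most $R$ zero entries. At least $\xi/2$ of its $\xi$ blocks of length $J$ are therefore nonzero.

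By compactness, we can scale $T$ so that at least $\xi/2$ blocks always have norm at least one. Projecting each block onto the unit ball gives a continuous odd map $x(\theta)$ with $\sum_i\|x_i(\theta)\|^2\ge\xi/2$.

Let $k$ be odd, and suppose the input is fixed before time $k-1$. By the Borsuk–Ulam theorem, for some $x=x(\theta)$ the codes $\iota(x)$ and $\iota(-x)$ at time $k-1$ give the same state of the recurrent model. Use the code $\iota(x)$ at time $k$ in both cases. The approximate outputs at time $k$ agree, whereas by (17) the true outputs differ by
$$2\sigma(1-\lambda^2)\lambda\sum_i\|x_i\|^2\ge\frac{15V}{64J}.$$
Keep the sign with the larger error and continue. This gives $e_2\ge15V/(128\sqrt3\,J)$. The bound $J\le3\max(1,R/\xi)$ completes the proof. ∎
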